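# The Capacity of Residual Networks: Shallow-to-Deep Training & the Role of Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $P$ weights and $L$ layers can store about $PL$ arbitrary labels, but the known guarantees for gradient training stop at about $P$. We show that training reaches the full capacity, up to logarithmic factors, when the scales of a residual network are raised one block at a time. In particular, noisy gradient descent from a data-independent random initialization fits any labels on any $m$ separated points, using $\tilde O(\sqrt m)$ weights beyond the input dimension. The same mechanism operates in normalized ReLU residual networks with Gaussian branches, which it trains to fit polynomially more labels than they have weights. No shallow network of the same size can do this. When the skip connections of our narrow network are removed, solutions still exist, but finding one is as hard as a worst-case lattice problem.

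## 1 Introduction

Residual Networks (ResNets) remain trainable at depths where conventional networks degrade (He et al., 2016). Veit et al. (2016) explain this by viewing a ResNet as an ensemble of mostly shallow paths. De & Smith (2020) trace the initial dominance of short paths to the scaling caused by normalization. These accounts explain why depth does no harm, and leave open why it is useful.

Littwin & Wolf (2016) propose an answer. In their view the scales grow during training, so the ensemble starts shallow enough to be optimized and ends deep enough to have additional capacity. Their argument uses a spin glass model, and it does not determine whether training can use this capacity.

For memorization, the capacity of depth is known. It is $PL$ up to a logarithm (Bartlett et al., 2019). Park et al. (2021) memorize $m$ separated points with $\tilde O(m^{2/3})$ weights, and Vardi et al. (2022) reach the optimal $\tilde O(\sqrt m)$. These constructions write the labels into the digits of the weights by hand. The best guarantees for gradient training need a number of weights at least linear in $m$ (Daniely, 2020; Montanari & Zhong, 2022; Bombari et al., 2022). Vardi et al. ask whether gradient methods can memorize with significantly fewer weights than examples.

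We show that shallow-to-deep training does so at the optimal rate (Thm. 2). The effect also appears with independent Gaussian weights, where it is powered by the gradient explosion that normalization causes (Thm. 3). Removing the skip connections turns the task into a lattice problem (Thm. 4). To our knowledge, these are the first guarantees in which gradient training stores an unbounded number of arbitrary labels per weight.

Our procedure has a specific form. The first layer is one linear unit, and only its weights are trained, although all weights are counted. Gaussian noise is added to each step, and the learning rate decays geometrically. The scales follow a prescribed schedule. The results are asymptotic, and we make no effort to reduce the logarithmic factors.

Several ideas are borrowed. Daniely (2020) memorizes with one gradient step, in which each example's own contribution dominates the interference from the others. Here the interference is much larger than that contribution, and the main work is to show that it averages out over depth. Iterative fitting of residuals appears in Huang et al. (2018) and Bubeck et al. (2020), where each round trains new weights. We reuse the same weights at finer and finer resolutions. Such coarse-to-fine search is familiar from hierarchical spin glasses (Addario-Berry & Maillard, 2020; Subag, 2021), and Malach & Shalev-Shwartz (2019) argue that gradient methods need coarse structure in order to exploit depth.

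## 2 A recap of Littwin & Wolf (2016)

Littwin & Wolf consider $p$ layers, each of which adds a normalized ReLU branch, multiplied by a scale $\lambda_j$, to its input. Following Choromanska et al. (2015), they treat the gates and the inputs of different paths as independent. The loss becomes a mixed spherical spin glass, in which paths of length $r$ give interactions of order $r$. They show that the mixture concentrates around an order that increases with the scale. They also give a local calculation and experiments indicating that training increases the scales.

We keep their picture of scales that move the network from shallow to deep, and we work with the actual loss. We measure capacity by the number of arbitrary labels that can be fitted. The benchmark is the VC-dimension bound of Bartlett et al. (2019). If a ReLU architecture with $P$ weights and $L$ layers, with or without skip connections, realizes every sign pattern on some $m$ points, then

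$$m\le C\,PL\log P. \tag{1}$$

Since $L\le P$, this forces $P=\tilde\Omega(\sqrt m)$. An ensemble of networks of bounded depth itself has bounded depth, so it needs $\tilde\Omega(m)$ weights.

Our notation is listed in Appendix A, and the proofs are in Appendix B.

## 3 Residual nets as multiscale ensembles

We are given inputs $x_1,\dots,x_m\in\mathbb R^d$, labels $y_i\in[-1,1]$ and an accuracy $\varepsilon\in(0,1)$. Throughout, $\ell\ge\log(m/\varepsilon)$ is an integer that exceeds a large absolute constant, and $\delta=e^{-\ell^3}$. The symbols $c,C,O(\cdot)$ involve absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $\ell$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Definition 1.** The inputs have *load* $\alpha=1+m\mu^2$ if $\mu\le1/(64\ell)$, $\frac12\le|x_i|\le1$ for all $i$, and $|\langle x_i,x_k\rangle|\le\mu$ for all $i\ne k$.

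If $d\ge\ell^4$, random points on the sphere or on the normalized cube satisfy this with $\mu=4\sqrt{\ell/d}$, with high probability. The load is then $1+16m\ell/d$, essentially the number of examples per trained weight.

The network computes $z=\langle w,x\rangle$ and passes it through $p$ residual blocks. When the first $j$ scales are $\lambda_1,\dots,\lambda_j$ and the rest are zero, its output is

$$f_j(z)=f_0(z)+\sum_{r=1}^j\lambda_r\langle v_r,\varphi_r(z)\rangle. \tag{2}$$

Here $\varphi_r(z)\in\mathbb R^n$ is the last hidden vector of branch $r$, the vector $v_r$ connects it to the output, and $f_0$ is zero or the identity. For the analysis we continue $f_0$ and $\varphi_r$ as constants outside $[-1,1]$. We will show that training stays inside this interval.

Fix a small absolute constant $c_0\le1/100$ and let $\kappa=c_0^2/2$. We require the following properties, for deterministic resolutions $\sigma_0,\dots,\sigma_p>0$.

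**A1 Fresh output weights.** There are $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_p$ such that $\varphi_j$ is $\mathcal G_{j-1}$-measurable, while $v_j$ is $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$. Either $v_j$ is standard Gaussian and $n\le e^{30\ell}$, or $v_j$ is a uniform sign and $n=1$.

**A2 Boundedness.** Each $\varphi_j$ is continuous and piecewise linear, with $|\varphi_j|\le2$ and $|\varphi_j'|\le1/\sigma_j$.

**A3 Sensitivity.** Let $|z_0|\le\frac12$ and $t\in[\frac12,1]$. For independent $Z\sim N(z_0,t^2\sigma_{j-1}^2)$ and $\zeta\sim N(0,1)$,
$$\sigma_j^2\,\mathbb E_{Z,\zeta}\big\langle\varphi_j'(Z),\varphi_j'(Z+t\sigma_j\zeta)\big\rangle\ge\kappa .$$

**A4 Separation.** $\sigma_0=\delta$ and $\sigma_j\le\delta\sigma_{j-1}$.

Thus member $j$ of the ensemble responds to changes of $z$ of size $\sigma_j$, and shallower members hardly notice them. We verify these properties for two architectures.

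The first uses the sawtooth of Telgarsky (2016). Let $\psi$ be the 2-periodic function that equals $\frac12-|t|$ on $[-1,1]$, and let $\gamma=2^{3\ell^3}$. The *folding ResNet* has independent uniform signs $v_j$ and is given by

$$\mathcal N_0=z,\qquad \mathcal N_j=\mathcal N_{j-1}+\lambda_jv_j\,\psi(\gamma\mathcal N_{j-1}),\qquad f_j=\mathcal N_j. \tag{3}$$

Both architectures use the same scales. Let $\beta=\ell^{-5}\alpha^{-1/2}$, let $\nu$ be the largest power of two not exceeding $\beta\ell^{-8}$, and set

$$T=\Big\lceil\frac{16}{\kappa\nu\beta}\Big\rceil,\qquad p=2\ell T,\qquad \rho_j=2^{-\lfloor(j-1)/T\rfloor},\qquad \lambda_j=\nu\rho_j. \tag{4}$$

The blocks form $2\ell$ stages of length $T$, and $\alpha\le p\le C\alpha\ell^{19}$.

**Lemma 1.** *The folding ResNet satisfies A1–A4 with $\sigma_j=c_0\gamma^{-j}/(\lambda_1\cdots\lambda_{j-1})$ for $j\ge1$. For $|z|\le1$, each branch is computed by a ReLU network of width two and depth $O(\ell^3)$.*

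## 4 Dynamic behavior and capacity

Training starts with all scales at zero and $w_0=\sigma_0\xi_0$. At step $j=1,\dots,p$, the scale of block $j$ is raised to $\lambda_j$, and one noisy gradient step is taken on the squared loss of the current network:

$$w_j=w_{j-1}-\eta_j\nabla\mathcal L_j(w_{j-1})+\sigma_j\xi_j,\qquad \mathcal L_j(w)=\frac12\sum_{k=1}^m\big(f_j(\langle w,x_k\rangle)-y_k\big)^2. \tag{5}$$

The learning rate is $\eta_j=\beta\sigma_j^2/(\rho_j\lambda_j)$. The $\xi_j$ are standard Gaussian vectors, independent of each other and of $\mathcal G_p$. Because of the noise, the gradients exist almost surely.

**Theorem 1.** *Assume A1–A4. For any inputs of load $\alpha$ and any labels in $[-1,1]$, with probability at least $1-e^{-2\ell}$, all iterates satisfy $|\langle w_j,x_i\rangle|\le\frac12$, and*
$$\max_i\big|f_p(\langle w_p,x_i\rangle)-y_i\big|\le2\cdot4^{-\ell}\le\varepsilon/2 .$$

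The number of blocks needed is proportional to the load, up to logarithms. Each block therefore adds $\tilde\Omega(d)$ labels of capacity on random inputs, even if it has only polylogarithmically many weights. Our main result follows.

**Theorem 2.** *Each of the following holds, for any labels in $[-1,1]$, with probability at least $1-e^{-\ell}$.*

1. *On inputs of load $\alpha$, Eq. 5 trains the folding ResNet to error at most $\varepsilon$ on every example. The network has $L=O(\alpha\ell^{22})$ layers and $P=d+O(L)$ weights. It suffices to compute each step to accuracy $2^{-CL}$.*
2. *Take any $m$ points in the unit ball of $\mathbb R^{d_0}$ with pairwise distances at least $\Delta\in(0,1]$, and let $\ell\ge\log(m/(\varepsilon\Delta))$. Preceded by a frozen random ReLU embedding, the folding ResNet is trained to error at most $\varepsilon$ in $\tilde O(\sqrt m)$ steps. The whole network has $d_0+\tilde O(\sqrt m)$ weights. Its initialization and schedule depend only on $m$, $d_0$ and $\ell$.*

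For random inputs with $\max(\sqrt m,\ell^4)\le d\le m$, part 1 gives $PL=\tilde O(m)$. This matches Eq. 1 along the whole tradeoff between size and depth. Part 2 attains the size of the construction of Vardi et al. (2022) by gradient training. High precision cannot be avoided, since $d$ numbers that encode $m$ arbitrary bits need $m/d$ bits each.

### 4.1 Batch normalization

The sawtooth is a designed function, but normalized random layers have the same effect. Let $\mathcal R$ be the ReLU and define

$$\phi(t)=\frac{\mathcal R(t)-a_0}{b_0},\qquad a_0^2=\frac1{2\pi},\qquad b_0^2=\frac12-\frac1{2\pi}.$$

This is a ReLU followed by normalization, with the statistics fixed at their values for a standard Gaussian input. Write $\mathcal B_W(u)=n^{-1/2}\phi(Wu)$. Let $K=11\ell^3$, $L=p(K+1)$ and $n=L^{14}$. The *Gaussian ResNet* starts from $\mathcal N_0=e_2+L^{-2}ze_3\in\mathbb R^n$ and computes

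$$\varphi_j=\mathcal B_{W_{j,K}}\circ\dots\circ\mathcal B_{W_{j,1}}\Big(\frac{\mathcal N_{j-1}}{s_{j-1}}\Big),\qquad \mathcal N_j=\mathcal N_{j-1}+\frac{\lambda_j}{\sqrt n}V_j\varphi_j,\qquad f_j=\sqrt n\,\langle e_1,\mathcal N_j\rangle. \tag{6}$$

Here $s_j^2=1+\sum_{r\le j}\lambda_r^2$, and all the matrices have independent standard Gaussian entries.

**Theorem 3.** *There are deterministic resolutions $\sigma_j$ such that, for any inputs of load $\alpha$ and any labels in $[-1,1]$, Eq. 5 trains the Gaussian ResNet to error at most $\varepsilon$ on every example, with probability at least $1-e^{-\ell}$. The network has $L=O(\alpha\ell^{22})$ layers and $P=d+O(L^{29})$ weights.*

For random inputs with $d\le m\le d^{31/30}$ and $\ell=O(\log m)$, we get $P=(1+o(1))d$ and $m=\tilde\Omega(PL)$. A randomly initialized network is thus trained to the limit of Eq. 1, and fits polynomially more labels than it has weights.

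Each normalized layer multiplies squared derivatives by $\chi=1/(2b_0^2)=\pi/(\pi-1)$. This is the large-batch rate of gradient explosion found by Yang et al. (2019), who identify it as an obstacle to training. Here it supplies the separation of resolutions in A4.

### 4.2 The driving force behind the fit

Let $\operatorname{clip}(t)=\max(-3,\min(t,3))$. We analyze the update

$$w_j=w_{j-1}+\sigma_j\Big(\beta\sum_kg_kx_k+\xi_j\Big),\qquad g_k=-\operatorname{clip}\Big(\frac{f_j(z_k)-y_k}{\rho_j}\Big)\frac{\sigma_jf_j'(z_k)}{\lambda_j}, \tag{7}$$

where $z_k=\langle w_{j-1},x_k\rangle$. It coincides with Eq. 5 while the clipping is inactive, which will hold throughout with high probability.

Fix an example $i$, and write $t=|x_i|$ and $z^j=\langle w_j,x_i\rangle$. Then

$$\frac{z^j-z^{j-1}}{\sigma_j}=\beta t^2g_i+D+\langle\xi_j,x_i\rangle,\qquad D=\beta\sum_{k\ne i}\langle x_k,x_i\rangle g_k. \tag{8}$$

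The first term is the example's own contribution, and $D$ is the interference.

**Lemma 2.** *Under A1–A4 and Eq. 7, $\|D\|_{8\ell}\le\ell^{-3}$.*

Let $X_j=\langle v_j,\varphi_j(z^j)\rangle$ be the output of branch $j$ just after step $j$. Later steps are too fine to change it appreciably. The residual of the example is therefore tracked by
$$R_j=-y_i+\sum_{r\le j}\lambda_rX_r,\qquad R_0=R_{-1}=-y_i.$$
Let $\mathcal F_j$ be generated by $\mathcal G_j$ and $\xi_0,\dots,\xi_{j-1}$, with $\mathcal G_{p+1}=\mathcal G_p$.

**Lemma 3.** *Under A1–A4 and Eq. 7, outside an event of probability $O(\ell^{-\ell})$, there is $\kappa_j\in[\kappa/4,1]$ such that*
$$\mathbb E[X_j\mid\mathcal F_{j-1}]=-\beta\kappa_j\operatorname{clip}(R_{j-2}/\rho_j)+O(\beta/\ell).$$

Each new branch is mostly noise, with a bias of order $\beta$ against the residual of every example at once. Over a stage, the biases add up to order $\beta T$, while the noise grows only like $\sqrt T$.

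The interference can exceed the useful term by a factor of $\sqrt\alpha$, so a linear approximation of the branch is too crude to prove Lemma 3. Instead, we show that all the low-order Taylor terms of the interference have negligible mean.

## 5 The loss surface without skip connections

Remove the identity from Eq. 3 and set the scales to one, so that $\mathcal N_j=v_j\psi(\gamma\mathcal N_{j-1})$. We call this the *plain folding network*. A *solution* is a vector $w$ with $|\langle w,x_i\rangle|\le1$ and error at most $\varepsilon$ on every example.

Let $\sqrt m\le d\le m/2$, let $\varepsilon=m^{-A}$ for a constant $A\ge3$, and let $\ell=\lceil\log(m/\varepsilon)\rceil$. Take $p$ from Eq. 4 with $\alpha=1+16m\ell/d$. Let $Q=\gamma^p$, let $q\in[Q/\varepsilon,2Q/\varepsilon]$ be prime, and let $N$ be the least odd integer that is at least $\sqrt d$.

The first $d$ inputs are the standard basis vectors. The others are $x_i=2a_i/(qN)$, where the $a_i$ are independent and uniform in $\{-\frac{q-1}2,\dots,\frac{q-1}2\}^d$. The labels are independent and uniform in $\{\pm\frac12\}$.

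In the Short Integer Solution problem (SIS) with bound $b$, one receives a uniform matrix $H\in\mathbb Z_q^{(m-d)\times m}$. The goal is a nonzero $u\in\mathbb Z^m$ with $Hu\equiv0\pmod q$ and $|u|\le b$.

**Theorem 4.** *For this dataset, as $m\to\infty$:*

1. *With probability $1-o(1)$, Eq. 5 finds a solution for the folding ResNet.*
2. *With probability $1-o(1)$, the plain folding network has a solution.*
3. *Any algorithm that finds a solution for the plain folding network with probability $\theta$ yields, with polynomial overhead, an algorithm for SIS with bound $b=q\,m^{2-A}$ that succeeds with probability at least $\theta-2^{1-m}-2/q$.*

The worst-case reduction of Ajtai (1996) and Micciancio & Regev (2007), as stated in Peikert (2016, Thm. 4.1.2), applies when $q/b$ exceeds a fixed polynomial in $m$. It turns an efficient SIS solver with non-negligible success probability into an efficient algorithm that approximates the shortest independent vectors problem within $b\cdot\mathrm{poly}(m)$, on every lattice of dimension $m-d$.

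For large $A$, training the plain network is therefore as hard as this approximation problem with factor $\exp(\tilde O(m/d))\le\exp(\tilde O(\sqrt m))$. Its hardness is a standard cryptographic assumption. The conclusion covers every algorithm for choosing $w$, with the branches frozen as in Thm. 2. Song et al. (2021) prove a related lattice hardness result for learning a planted periodic neuron. Here nothing is planted, and the same data become easy once the skip connections are restored.

## 6 Conclusion

Littwin & Wolf suggested that a ResNet which deepens during training can be easy to optimize and still profit from its depth. For memorization we have proved this at the optimal rate, up to logarithmic factors. Normalized depth creates many resolutions within the same weights, skip connections expose each resolution to the output, and the growing scales let gradient descent visit them in order. It remains open whether the same capacity is reached without injected noise, without the narrow first layer, or with scales that are themselves learned.

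## A Summary of notations

| Symbol | Description |
|---|---|
| $m$, $d$, $\alpha$ | Number of examples, number of trained weights, load |
| $P$, $L$, $p$, $n$ | Total weights, layers, residual blocks, width |
| $\ell$, $\delta$ | Logarithmic parameter, and $e^{-\ell^3}$ |
| $f_j$ | Output when $j$ blocks are active |
| $\varphi_j$, $v_j$, $\lambda_j$ | Features, output weights and scale of branch $j$ |
| $\sigma_j$, $\eta_j$ | Resolution (noise level) and learning rate at step $j$ |
| $T$, $\rho_j$ | Length of a stage, and residual level at its start |
| $\beta$, $\nu$, $\kappa$ | Relative step size, relative scale, sensitivity constant |
| $g_k$, $D$ | Normalized gradient of example $k$, and interference |
| $X_j$, $R_j$ | Branch output and tracked residual of a fixed example |

## B Proofs

We repeatedly use that $m$, $n$, $p$, $1/\beta$ and $1/\lambda_p$ are all $e^{O(\ell)}$.

**Proof of Lemma 1.** Here $\varphi_j=\psi(\gamma\mathcal N_{j-1})$, and A1 holds with $\mathcal G_j$ generated by $v_1,\dots,v_j$. Each $\gamma\lambda_j$ is an even integer larger than $1/\delta$, and $\gamma\ge\delta^{-2}$. This gives A4.

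Let $\Gamma_j=c_0/\sigma_j$. Since $\mathcal N_j'=(1\pm\gamma\lambda_j)\mathcal N_{j-1}'$ and $p\delta$ is small,
$$0.9\,\Gamma_j\le|\varphi_j'|\le1.1\,\Gamma_j$$
away from the kinks. This gives A2.

Let $\mathcal K_j=\{z:\gamma\mathcal N_{j-1}(z)\in\mathbb Z\}$. On this set $\gamma\mathcal N_j=\gamma\mathcal N_{j-1}\pm\gamma\lambda_j/2$ is an integer, so $\mathcal K_j\subset\mathcal K_{j+1}$. Hence $\mathcal K_j$ contains all kinks of $\mathcal N_{j-1}$, $\varphi_j$ and $\mathcal N_j$. Between consecutive points of $\mathcal K_j$, the function $\gamma\mathcal N_{j-1}$ is affine and changes by exactly one. These points are therefore at least $1/(1.1\Gamma_j)$ apart.

The density of $Z$ in A3 is unimodal and bounded by $1/\sigma_{j-1}$. Its sum over any translate of $\mathcal K_j$ is thus at most $1.1\Gamma_j+2/\sigma_{j-1}\le1.5\Gamma_j$. Consequently,
$$\Pr\big[\operatorname{dist}(Z,\mathcal K_j)\le s\big]\le3s\Gamma_j. \tag{9}$$
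Take $s=\sigma_j|\zeta|$. With probability at least $1-4c_0$, the points $Z$ and $Z+t\sigma_j\zeta$ lie in $[-1,1]$ and in the same linear piece. The left side of A3 is at least $c_0^2\big(0.81(1-4c_0)-1.21\cdot4c_0\big)\ge\kappa$.

Finally, $|\gamma\mathcal N_{j-1}|\le2^k$ for some $k=O(\ell^3)$. The function $\psi$ is symmetric about every integer. It is therefore preserved by $t\mapsto|t|$ and by the folds $t\mapsto2^r-|t-2^r|$ for $r=k-1,\dots,0$. In this order, they map $[-2^k,2^k]$ to $[0,1]$, where $\psi$ is affine. Each absolute value takes two ReLUs. $\square$

**Proof of Lemma 2.** We begin with an averaging bound. Given $\mathcal F_{j-1}$ and $v_j$, the only randomness in $w_{j-1}$ is $\sigma_{j-1}\xi_{j-1}$. Hence $(z_k)$ is conditionally Gaussian, with covariances $\sigma_{j-1}^2\langle x_k,x_{k'}\rangle$. By Gershgorin's theorem, the Gram matrix of any $8\ell$ or fewer inputs has smallest eigenvalue at least $\frac14-8\ell\mu\ge\frac18$.

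Let $|I|<8\ell$ and $k\notin I$. Given also $(z_{k'})_{k'\in I}$, the variable $z_k$ is Gaussian with variance at least $\sigma_{j-1}^2/8$. Let $\Phi$ be a bounded Lipschitz function determined by $\mathcal F_{j-1}$ and $v_j$. Gaussian integration by parts and A4 give
$$\Big|\mathbb E\big[\sigma_j\Phi'(z_k)\,\big|\,\mathcal F_{j-1},v_j,(z_{k'})_{k'\in I}\big]\Big|\le3\delta\sup|\Phi|. \tag{10}$$

Let $M=\lambda_p^{-1}\big(2+2\sum_{r\le p}|v_r|\big)$, so that $\|M\|_{8\ell}=e^{O(\ell)}$. Write $F=\langle v_j,\varphi_j\rangle$. By A2 and A4,
$$\big|\sigma_jf_j'/\lambda_j-\sigma_jF'\big|\le\delta M. \tag{11}$$
For any $u$ independent of $v_j$ with $|u|\le1$, we have $\|\langle v_j,u\rangle\|_q\le\sqrt q$ for $q\ge2$. Since $(\varphi_j,z_k)$ is independent of $v_j$, it follows that $\|g_k\|_{8\ell}\le C\sqrt\ell$.

Moreover, $g_k=\sigma_j\Phi_k'(z_k)$ for
$$\Phi_k(z)=-\frac{\rho_j}{\lambda_j}\int_0^{(f_j(z)-y_k)/\rho_j}\operatorname{clip}(s)\,ds,\qquad \sup|\Phi_k|\le3M .$$

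Put $q=8\ell$ and $c_k=\beta\langle x_k,x_i\rangle$ for $k\ne i$. Then $\sum c_k^2\le\beta^2\alpha=\ell^{-10}$ and $\sum|c_k|\le e^\ell$. Expand $\mathbb ED^q$ over $q$-tuples of indices.

If some index occurs exactly once, apply Eq. 10 to it and then Hölder's inequality. All such tuples together contribute at most $\delta e^{O(\ell^2)}$.

Each remaining tuple determines one of at most $q^q$ partitions of its positions, with all parts of size at least two. For each partition, the products of the $|c_k|$ sum to at most $(\sum c_k^2)^{q/2}$. These tuples contribute at most $(Cq\sqrt\ell\,\ell^{-5})^q$. Hence
$$\|D\|_q\le C\ell^{-7/2}+e^{-\ell^2/8+O(\ell)}\le\ell^{-3}.\qquad\square$$

**Proof of Lemma 3.** Write $z=z^{j-1}$, and keep $F$ and $M$ as above.

*Step 1: moment bounds.* For a locally Lipschitz function $H$,
$$|H(s)|\le(1+s^2)H^*,\qquad H^*=|H(0)|+\int_{\mathbb R}\frac{|H'(r)|}{1+r^2}\,dr. \tag{12}$$
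Suppose that $H(0)$ and each $H'(r)$ are inner products of $v_j$ with vectors of norm $O(1)$ that are independent of $v_j$. Minkowski's inequality then gives $\|H^*\|_q\le C\sqrt q$.

Let $u_j$ be the left side of Eq. 8, and let $u_0=\langle\xi_0,x_i\rangle$. By Lemma 2, $\|u_j\|_{8\ell}\le C\sqrt\ell$. Applying Eq. 12 to $H(s)=F(z+\sigma_js)$ at $s=u_j$ gives
$$\|X_j\|_{2\ell}\le C\ell^{3/2}. \tag{13}$$

Let $U=\sum_{r=0}^p|u_r|$, so that $\|MU\|_{4\ell}=e^{O(\ell)}$. By A4, $|z^j-z^r|\le\delta\sigma_rU$ for $r\le j$. Together with A2, this gives
$$|z^j|\le\delta U,\qquad |f_j(z^j)-y_i-R_j|\le\lambda_p\delta MU. \tag{14}$$
Now use $f_j=f_{j-1}+\lambda_jF$, Eq. 14 at $j-1$, Eq. 13 and $\lambda_{j-1}\le2\lambda_j$. We obtain
$$\|f_j(z)-y_i-R_{j-2}\|_{2\ell}\le C\lambda_j\ell^{3/2}. \tag{15}$$

*Step 2: smoothing.* Define $\Psi(s)=\mathbb E_\zeta F\big(z+\sigma_j(s+t\zeta)\big)$. By Eq. 8,
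$$\mathbb E[X_j\mid\mathcal F_j]=\Psi(D+\beta t^2g_i).$$
Let $\mathrm{He}_r$ be the Hermite polynomials, with $\mathbb E\,\mathrm{He}_r(\zeta)^2=r!$. Then
$$\Psi^{(r)}(s)=t^{-r}\,\mathbb E_\zeta\Big[F\big(z+\sigma_j(s+t\zeta)\big)\mathrm{He}_r(\zeta)\Big].$$
This is the inner product of $v_j$ with a vector that is independent of $v_j$ and has norm at most $2^{r+1}\sqrt{r!}$.

*Step 3: the interference has negligible mean.* Expand
$$\Psi(D)=\sum_{r<\ell}\Psi^{(r)}(0)\frac{D^r}{r!}+\mathrm{Rem},\qquad|\mathrm{Rem}|\le2|v_j|(2|D|)^\ell.$$
By Cauchy–Schwarz and Lemma 2, $\mathbb E|\mathrm{Rem}|\le2\sqrt n\,(2\ell^{-3})^\ell\le\ell^{-2\ell}$.

The term $r=0$ has mean zero given $\mathcal F_{j-1}$, because $v_j$ is centered and independent of $(\mathcal F_{j-1},z)$.

For $r\ge1$, regard $\Psi^{(r-1)}(0)$ as a function $\Phi$ of $z$. Then $\Psi^{(r)}(0)=\sigma_j\Phi'(z)$ and $\sup|\Phi|\le2^r\sqrt{r!}\,|v_j|$. Each monomial of $D^r$ depends on fewer than $\ell$ of the $z_k$, and none of them is $z_i=z$. Apply Eq. 10 with $k=i$ to each monomial. The conditional means of all these terms have total $L^1$ norm at most $\delta e^{O(\ell^2)}$.

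Thus $\big\|\mathbb E[\Psi(D)\mid\mathcal F_{j-1}]\big\|_1\le2\ell^{-2\ell}$. By Markov's inequality, this conditional mean is at most $\beta/\ell$ in absolute value, outside an event of probability $\ell^{-\ell}$.

*Step 4: the example's own contribution.* Let $S=|D|+\beta|g_i|$, so that $\|S\|_{8\ell}\le2\ell^{-3}$. The mean value theorem and Eq. 12, applied to $\Psi''$, give
$$\big|\Psi(D+\beta t^2g_i)-\Psi(D)-\beta t^2g_i\Psi'(0)\big|\le\beta|g_i|\,(S+S^3)\,(\Psi'')^*.$$
By Hölder's inequality with exponents $4\ell,2\ell,4\ell$, the right side has $L^\ell$ norm at most $C\beta\ell^{-2}$.

Next, Eq. 11 gives
$$\big|g_i+\operatorname{clip}(R_{j-2}/\rho_j)\,\sigma_jF'(z)\big|\le\frac{|f_j(z)-y_i-R_{j-2}|}{\rho_j}\,|\sigma_jF'(z)|+3\delta M.$$
By Eq. 15, the product of this bound with $|\Psi'(0)|$ has $L^\ell$ norm at most $C\nu\ell^{5/2}\le C\ell^{-2}$.

The variable $R_{j-2}$ is $\mathcal F_{j-1}$-measurable, and conditional expectation contracts $L^\ell$. Therefore
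$$\mathbb E[X_j-\Psi(D)\mid\mathcal F_{j-1}]=-\beta\kappa_j\operatorname{clip}(R_{j-2}/\rho_j)+\mathrm{err},\qquad\|\mathrm{err}\|_\ell\le C\beta\ell^{-2},$$
where $\kappa_j=t^2\,\mathbb E[\sigma_jF'(z)\Psi'(0)\mid\mathcal F_{j-1}]$. By Markov's inequality, $|\mathrm{err}|\le C\beta/\ell$ outside an event of probability $\ell^{-\ell}$.

Since $\mathbb Ev_jv_j^\top$ is the identity, $\kappa_j$ is $t^2$ times the left side of A3, evaluated at $z_0=z-\sigma_{j-1}\langle\xi_{j-1},x_i\rangle$. By Eq. 14, $|z_0|\le\frac12$ outside an event of probability $\ell^{-\ell}$. In that case A2 and A3 give $\kappa_j\in[\kappa/4,1]$. Adding Step 3 proves the lemma. $\square$

**Proof of Thm. 1.** We run Eq. 7. Let $Y_j=X_j-\mathbb E[X_j\mid\mathcal F_{j-1}]$. This variable is $\mathcal F_{j+1}$-measurable, so its even and odd subsequences are each martingale differences.

Martingale differences satisfy $\|\sum d_j\|_q^2\le(q-1)\sum\|d_j\|_q^2$ for $q\ge2$ (Rio, 2009). By Eq. 13, any interval $J$ of length at most $T$ therefore has $\|\sum_{j\in J}Y_j\|_\ell\le C\ell^2\sqrt T$.

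We use $\Pr[|Y|>\ell\|Y\|_\ell]\le\ell^{-\ell}$ and a union bound over $O(mp^2)=e^{O(\ell)}$ events. With probability at least $1-e^{-2\ell}$, the conclusion of Lemma 3 and the following bounds hold for all examples, steps and such intervals:
$$\Big|\sum_{j\in J}Y_j\Big|\le C\ell^3\sqrt T,\qquad |X_j|\le C\ell^{5/2},\qquad |f_j(z^{j-1})-y_i-R_{j-2}|\le C\lambda_j\ell^{5/2},\qquad \delta MU\le\tfrac12 .$$

Consider a stage $j\in(j_0,j_0+T]$ with level $\rho$, and set $\bar R_j=R_j/\rho$. Then $\bar R_j-\bar R_{j-1}=\nu X_j$ and $|\bar R_j-\bar R_{j-2}|=O(1/\ell)$. Eq. 4 gives $\nu\beta T=O(1)$ and $\nu\ell^3\sqrt T=O(1/\ell)$. Summing Lemma 3, we get for $j_0\le a\le b\le j_0+T$
$$\bar R_b=\bar R_a-\nu\beta\sum_{a<j\le b}\kappa_j\operatorname{clip}(\bar R_j)+O(1/\ell). \tag{16}$$

Suppose $|\bar R_{j_0}|\le1$, and fix $b$. If some $a\in[j_0,b]$ has $\bar R_a\le\frac14$, take the last one. The sum in Eq. 16 is then nonnegative, so $\bar R_b\le\frac14+O(1/\ell)$. If there is no such $a$, then
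$$\bar R_b\le1-\frac{\nu\beta\kappa}{16}(b-j_0)+O(1/\ell).$$
The same bounds hold for $-\bar R_b$. Hence $|\bar R_b|\le2$ throughout the stage, and $|\bar R_{j_0+T}|\le\frac12$.

Since $|R_0|\le1$, induction over the $2\ell$ stages gives $|R_p|\le4^{-\ell}$. By Eq. 14, the final error is at most $4^{-\ell}+\lambda_p\le2\cdot4^{-\ell}$.

On the same event, $|f_j(z^{j-1})-y_i|\le3\rho_j$ and $|z^j|\le\frac12$ for all $i$ and $j$. Neither the clipping nor the continuation outside $[-1,1]$ is ever used. The trajectory is therefore that of Eq. 5 on the original network. $\square$

**Proof of Thm. 2.** 1. The size and the error follow from Lemma 1 and Thm. 1.

For the precision, Eq. 9 shows that, except with probability $mp\delta$, every $\langle w_{j-1},x_k\rangle$ is farther than $\delta\sigma_p$ from $\mathcal K_j$. Within that distance of the exact iterate, Eq. 5 is affine with Lipschitz constant at most $1+\eta_j\sum_kf_j'(z_k)^2\le1+m$.

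Errors of at most $\delta^2\sigma_p(1+m)^{-p}$ per step thus accumulate to less than $\delta\sigma_p$. They change the final outputs by at most $\delta$. The tolerance is at least $2^{-CL}$, because $\log(1/\sigma_p)=O(p\ell^3)$.

2. Denote the points by $u_i$, and let $t_i=\langle a,u_i\rangle$ for a standard Gaussian vector $a$. Except with probability $O(e^{-3\ell})$, we have $|t_i|\le\ell$ and $|t_i-t_k|\ge e^{-6\ell}$ for all $i\ne k$.

Let $d=\lceil\sqrt m\rceil\ell^4$. Draw independent $\omega_r$ uniform in $[0,e^{8\ell}]$ and $b_r$ uniform in $[0,2]$, and set
$$x_i=\frac2{\sqrt d}\big(\psi(\omega_rt_i+b_r)\big)_{r\le d}.$$
By the folds in Lemma 1, this embedding uses $d_0+O(d\ell)$ weights.

We have $\mathbb E|x_i|^2=\frac13$. The function $s\mapsto\mathbb E_b\,\psi(s+b)\psi(b)$ is 2-periodic, has mean zero and is bounded by $\frac1{12}$. Averaging it at $s=\omega_r(t_i-t_k)$ gives $|\mathbb E\langle x_i,x_k\rangle|\le e^{-2\ell}$.

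By Hoeffding's inequality, Definition 1 holds with $\mu=4\sqrt{\ell/d}$, except with probability $O(e^{-3\ell})$. The load is at most $2\sqrt m$. The proof of part 1 now applies, and the total failure probability is below $e^{-\ell}$. $\square$

**Proof of Thm. 3.** Let $\mathcal G_j$ be generated by all the matrices $W_{r,k}$ and by $V_1,\dots,V_j$. Then Eq. 2 and A1 hold, with $f_0=0$ and $v_j$ the first row of $V_j$. Also $1\le s_j\le2$, because $\sum\lambda_j^2\le2T\nu^2=O(\ell^{-8})$.

Define $\Gamma_1=\chi^{K/2}L^{-2}$, $\Gamma_{j+1}=\chi^{K/2}\lambda_j\Gamma_j/s_j$ and $\sigma_j=c_0/\Gamma_j$. Since $\chi^{K/2}\ge\gamma\ge e^{2.07\ell^3}$, A4 holds. It remains to check A2 and A3. Put $\tau=L^{-3}$.

*Step 1: one matrix.* We use a version of the weight distribution condition of Hand & Voroninski (2018). Let $W$ be an $n\times n$ standard Gaussian matrix with rows $W_a$, and let $E$ be a fixed subspace of dimension at most four. With probability $1-e^{-cL^2}$, all unit vectors $u,\tilde u,h,\tilde h\in E$ satisfy

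$$\frac1n\sum_a\mathbf 1\{W_au>0,\,W_a\tilde u>0\}(W_ah)(W_a\tilde h)=\tfrac12\langle h,\tilde h\rangle+O(\tau+|u-\tilde u|), \tag{17}$$

$$\frac1n\sum_a\mathcal R(W_au)=a_0+O(\tau),\qquad \frac{\langle Wh,W\tilde h\rangle}n=\langle h,\tilde h\rangle+O(\tau),\qquad \frac{\langle h,W\tilde h\rangle}{\sqrt n}=O(\tau). \tag{18}$$

The last bound concerns the norm of a Gaussian matrix of size at most $4\times4$. For the others, let $g$ be the projection of a row onto $E$.

By symmetry, the expectation in Eq. 17 is $\frac12\langle h,\tilde h\rangle$ when $u=\tilde u$. The event $\{\langle g,u\rangle>0\ge\langle g,\tilde u\rangle\}$ has probability $O(|u-\tilde u|)$ and is independent of $|g|$. This gives the expectation in general.

By polarization, it suffices to prove concentration for $h=\tilde h$. The summands are then nonnegative, and their superlevel sets are Boolean combinations of at most four half-spaces in $E$. The Vapnik–Chervonenkis inequality shows that the empirical and true probabilities of all these sets differ by at most $L^{-6}$, except with probability $Cn^Ce^{-cnL^{-12}}\le e^{-c'L^2}$.

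Every row has $|g|^2\le L^2$, except with probability $Cne^{-L^2/4}$. Integrating over the levels up to $L^2$ gives an error of $O(L^{-4})$, as required.

*Step 2: uniformity in $z$.* Condition on the matrices that precede a given one. They divide $[-1,1]$ into at most $(n+1)^L$ intervals on which all earlier vectors are affine in $z$.

On any two intervals, the input of the given matrix and its derivative lie in a fixed subspace of dimension at most four. The same holds for the pair $\mathcal N_{j-1},\varphi_j$ on one interval. There are $e^{O(L\log L)}$ subspaces to consider. With probability $1-e^{-cL^2}$, Eqs. 17–18 therefore apply at every matrix and every $z,\tilde z\in[-1,1]$.

*Step 3: norms.* For $|u|\in[\frac12,2]$, Eqs. 17–18 and $a_0^2+b_0^2=\frac12$ give
$$|\mathcal B_W(u)|^2=|u|^2+\frac{a_0^2}{b_0^2}(|u|-1)^2+O(\tau).$$
Eq. 18 also gives $|\mathcal N_j|^2=|\mathcal N_{j-1}|^2+\lambda_j^2|\varphi_j|^2+O(\tau)$. So $|\mathcal N_j/s_j|^2$ is a convex combination of $|\mathcal N_{j-1}/s_{j-1}|^2$ and $|\varphi_j|^2$, up to $O(\tau)$.

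By induction, the squared norms of the normalized vectors after $r$ matrices are $1+O((r+1)\tau)$. The quadratic term is $O(L^{-4})$ throughout, and is absorbed in $O(\tau)$. In particular, $|\varphi_j|\le2$.

*Step 4: derivatives.* Let $u(z)$ be the input of a layer and $\hat u=\mathcal B_W(u)$ its output. By Eq. 17,
$$\langle\hat u'(z),\hat u'(\tilde z)\rangle=\chi\langle u'(z),u'(\tilde z)\rangle+O\big(\tau+|u(z)-u(\tilde z)|\big)\,|u'(z)|\,|u'(\tilde z)|. \tag{19}$$
Taking $z=\tilde z$ shows that each layer multiplies the speed $|u'|$ by $\sqrt\chi\,(1+O(\tau))$. Hence $|\mathcal N_{j-1}'|\le\tau\lambda_j|\varphi_j'|$, and Eq. 18 gives
$$\langle\mathcal N_j'(z),\mathcal N_j'(\tilde z)\rangle=\lambda_j^2\Big(\langle\varphi_j'(z),\varphi_j'(\tilde z)\rangle+O(\tau)|\varphi_j'(z)||\varphi_j'(\tilde z)|\Big). \tag{20}$$

It follows that the input of layer $k$ in branch $r$ has speed $(1+O(L^{-2}))\,\Gamma_r\chi^{(k-1-K)/2}$, and that $|\varphi_j'|=(1+O(L^{-2}))\Gamma_j$. This completes A2.

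The speeds of all layers in branches $1,\dots,j$ sum to $O(\Gamma_j)$, since they are dominated by geometric series. The derivative of $\mathcal N_0$ is constant. Divide Eqs. 19–20 by the corresponding speeds and sum the errors. This gives
$$\langle\varphi_j'(z),\varphi_j'(\tilde z)\rangle\ge\Gamma_j^2\big(0.9-C_1\Gamma_j|z-\tilde z|\big),$$
where $C_1$ does not depend on $c_0$. Choosing $c_0\le1/(10C_1)$ gives A3.

*Step 5: conclusion.* Whether $\varphi_j$ satisfies A2 and A3 is a $\mathcal G_{j-1}$-measurable event. When it fails, replace $\varphi_j$ in Eq. 2 by $\psi(\Gamma_jz)e_1$, which satisfies both by the argument of Lemma 1. Thm. 1 applies to the modified model. It agrees with the network except with probability $e^{-cL^2}$. $\square$

**Proof of Thm. 4.** 1. The coordinates of the random inputs are independent, centered and bounded by $1/N$, and $\mathbb E|x_i|^2\to\frac13$. Hoeffding's inequality gives Definition 1 with $\mu=4\sqrt{\ell/d}$, with probability $1-o(1)$. The claim follows from Lemma 1 and Thm. 1.

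2. Since $4$ divides $\gamma$, we have $\psi(\pm\gamma\psi(t))=\psi(\gamma t)$. The plain network therefore computes $v_p\psi(Qz)$, and by flipping the labels we may take $v_p=1$. With $b_i=\frac12-y_i\in\{0,1\}$, its error on example $i$ is the distance from $Q\langle w,x_i\rangle$ to $b_i+2\mathbb Z$.

Consider the candidates $w=Nk/Q$, where $k\in\mathbb Z^d$ has $k_r\equiv b_r\pmod2$, $|k_r|\le Q/(Nd)$ and $k_1\in\{1,2\}$. They have $|w|\le1$, and they fit the basis vectors exactly because $N$ is odd. Since $p\ge m/d$, their number is at least $Q^{d/4}\ge2^{3\ell^3m/4}$.

For $i>d$, we have $Q\langle w,x_i\rangle=2\langle k,a_i\rangle/q$. A candidate therefore fits example $i$ with probability at least $\varepsilon-1/q\ge\varepsilon/2$, independently over $i$.

Two distinct candidates share a nonzero first coordinate, so they are linearly independent modulo $q$. Their success events are thus pairwise independent. The expected number of successes is at least $2^{3\ell^3m/4}(\varepsilon/2)^m$, which tends to infinity. Chebyshev's inequality proves the claim.

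3. Write the SIS matrix as $H=[H_1\mid H_2]$ with $H_2$ square. Except with probability $2/q$, the block $H_2$ is invertible. The matrix $H_2^{-1}H_1$ is then uniform. Use its rows as the vectors $a_i$, draw the labels, and run the algorithm.

Suppose it returns a solution $w$. The basis examples give $Qw=k+e$, where $k\in\mathbb Z^d$, $|k|_\infty\le Q+1$ and $|e|_\infty\le\varepsilon$. If $k=0$, all outputs are within $\varepsilon\sqrt d$ of $\frac12$. This is impossible unless the labels are constant, which has probability $2^{1-m}$.

For $i>d$, the number $\langle k,x_i\rangle=2\langle k,a_i\rangle/(qN)$ is within $\varepsilon(1+\sqrt d)$ of an integer. Hence there is an integer $e_i'$ with
$$\langle2k,a_i\rangle+e_i'\equiv0\pmod q,\qquad |e_i'|\le qN\varepsilon(1+\sqrt d).$$
The vector $u=(2k,e')$ is nonzero and satisfies $Hu\equiv0\pmod q$. Since $Q\le q\varepsilon$, its norm is at most $Cq\varepsilon d\sqrt m\le q\,m^{2-A}$ for large $m$. $\square$
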